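# A MATRIX SCALE INVARIANCE PRINCIPLE FOR POISSON SERIES AND ITS CONVERSE

Claude

*Autonomous unpublished manuscript*

*Abstract:* The scale invariance principle says that multiplying the points of a homogeneous Poisson process by suitable i.i.d. positive variables changes only its scale. We extend the principle to points of $\mathbb R^d$ multiplied by i.i.d. random matrices, and prove its converse. The matrices are nonnegative or have a sign-symmetric law, and they satisfy an irreducibility condition and a non-lattice condition on dominant eigenvalues. An infinite random sequence of points tending to the origin then keeps its law up to a random scale if and only if it is, up to scale, a mixture of LePage series with a prescribed spectral measure for each admissible index. No moment, density or growth condition is assumed. The proof rests on a Choquet–Deny theorem for infinite measures under products of random matrices. We also obtain a converse for diagonal multipliers with nonnegative non-lattice entries, where each coordinate has its own scale.

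*Key words and phrases:* Choquet–Deny theorem, LePage series, multivariate gamma process, products of random matrices.

## 1. Introduction

Many of the random measures used in Bayesian nonparametrics and in finance are series built on a Poisson process. Throughout, $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit rate Poisson process on $(0,\infty)$, $\{X_i\}$ is an independent i.i.d. sequence with law $P_0$ on a Polish space $\mathscr X$, and $\varepsilon_x$ is the unit mass at $x$. If $N$ is the tail of the Lévy measure of a subordinator, then $\sum_i N^{-1}(\Gamma_i)\varepsilon_{X_i}$ is the series of Ferguson and Klass (1972). Gamma, generalized gamma and positive stable processes all arise this way.

Ishwaran and Zarepour (2009) constructed multivariate versions of these processes from their Theorem 1, the scale invariance principle. Before the map $N^{-1}$ is applied, it states that

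$$\sum_{i=1}^\infty\varepsilon_{(\Gamma_iV_i,X_i)}\overset{\mathscr D}{=}\sum_{i=1}^\infty\varepsilon_{(\Gamma_ih,X_i)},\qquad h=1/\mathrm E(V_1^{-1})\in(0,\infty),\tag{1.1}$$

for i.i.d. multipliers $V_i$ in $(0,\infty]$. It also states that two such sequences give a Poisson process $\{(\Gamma_iU_i,\Gamma_iV_i)\}$ in the plane. The identity (1.1) concerns one coordinate at a time, and it does not say which other point processes have the same property.

### 1.1. Matrix multipliers

Converses have been studied for multipliers that commute, usually on a logarithmic scale. Liggett (1978) described the invariant laws of systems of independent random walks. Ruzmaikina and Aizenman (2005) treated invariance up to a random shift on the line. They assumed that the increments have a density and all exponential moments, and that the number of points grows at most exponentially. Arguin (2007) replaced the growth condition by summability, which characterizes mixtures of Poisson–Dirichlet laws, and Arguin and Aizenman (2009) added marks in the form of an overlap matrix. Shkolnikov (2009) treated certain heavy-tailed increments on the line, and lattice-type increments in $\mathbb R^d$ with all exponential moments. See Hashorva (2026) for coordinatewise multipliers acting on processes with a prescribed product intensity.

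For matrices that do not commute, much is known about homogeneous mean measures. Their existence goes back to Kesten (1973). Uniqueness for a given index was proved by Guivarc'h and Le Page (2016) for invertible matrices, and by Buraczewski, Damek, Guivarc'h and Mentemeier (2014) for nonnegative ones. There are also Choquet–Deny lemmas under boundedness assumptions (Kesten (1974), Mentemeier (2013) and Guivarc'h and Le Page (2016)). We know of no earlier classification of the invariant point processes.

In this paper we give such a classification, in which both the Poisson structure and the homogeneity are conclusions. Section 2 states the result, whose main interest is in dimension $d\ge2$. Section 3 discusses multivariate random measures and gives the converse for the diagonal multipliers used by Ishwaran and Zarepour. Section 4 proves the main tool, a matrix analogue of the theorem of Deny (1960) on positive solutions of convolution equations. The remaining proofs are in Section 5. Lattice multipliers are not covered.

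## 2. A Matrix Scale Invariance Principle

Let $A,A_1,A_2,\ldots$ be i.i.d. real $d\times d$ matrices, not necessarily invertible. We work in one of two settings.

- In the *positive case*, $K=[0,\infty)^d$ and $A$ has nonnegative entries.
- In the *signed case*, $K=\mathbb R^d$ and $A\overset{\mathscr D}{=}-A$.

Write $K_0=K\setminus\{0\}$ and $\mathbb S=\{x\in K:|x|=1\}$, where $|\cdot|$ is the Euclidean norm. The operator norm is $\|\cdot\|$. Let $S_n=A_1\cdots A_n$, with law $H_n$, and let $W_n$ be the support of $H_n$. Thus $W_nW_l\subset W_{n+l}$. A matrix $g$ is *proximal* if it has a nonzero, algebraically simple eigenvalue $\lambda(g)$ that is strictly larger in modulus than all the others. We use two conditions.

**(C1)** There is a $k\ge1$ such that $\mathbb P\{y^TS_kx\ne0\}>0$ for all $x,y\in K_0$.

**(C2)** The numbers $\log|\lambda(g)/\lambda(g')|$, where $g$ and $g'$ are proximal elements of a common $W_n$, generate a dense subgroup of $\mathbb R$.

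A *configuration* is a random point measure $\xi=\sum_{i=1}^\infty\varepsilon_{(J_i,x_i)}$ on $K_0\times\mathscr X$ with $J_i\to0$ a.s. Its law is otherwise arbitrary, and ties are allowed. With $\{A_i\}$ independent of the points, put

$$\xi'=\sum_{i:\,A_iJ_i\neq0}\varepsilon_{(A_iJ_i,x_i)},\qquad t\circ\xi=\sum_i\varepsilon_{(tJ_i,x_i)},\qquad\langle\xi\rangle=\Big(\max_i|J_i|\Big)^{-1}\circ\xi .$$

We call $\xi$ *scale invariant* if $\xi'$ is again a configuration and $\langle\xi'\rangle\overset{\mathscr D}{=}\langle\xi\rangle$.

For $\alpha>0$ and a probability measure $\sigma$ on $\mathbb S$, the LePage series (LePage (1981)) has the points

$$\xi_{\alpha,\sigma,P_0}=\sum_{i=1}^\infty\varepsilon_{(\Gamma_i^{-1/\alpha}\Theta_i,\,X_i)},\tag{2.1}$$

where the $\Theta_i$ are i.i.d. with law $\sigma$, independent of $\{\Gamma_i,X_i\}$. When parameters are random, such a formula describes the conditional law given all of them. Let $\mathscr I=\{\alpha>0:\mathrm E\|A\|^\alpha<\infty\}$, which may be empty.

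**Theorem 1.** *In either the positive or the signed case, assume* (C1) *and* (C2).

(i) *For each $\alpha\in\mathscr I$ there is exactly one pair, consisting of a probability measure $\sigma_\alpha$ on $\mathbb S$ and a number $h_\alpha>0$, such that*
$$\xi'_{\alpha,\sigma_\alpha,P_0}\overset{\mathscr D}{=}h_\alpha\circ\xi_{\alpha,\sigma_\alpha,P_0}.$$
*The pair does not depend on $P_0$ and is continuous in $\alpha$. The function $h_\alpha=\lim_n(\mathrm E\|S_n\|^\alpha)^{1/(n\alpha)}$ is strictly increasing.*

(ii) *A configuration $\xi$ is scale invariant if and only if*
$$\langle\xi\rangle\overset{\mathscr D}{=}\langle\xi_{\alpha,\sigma_\alpha,P_0}\rangle$$
*for a random pair $(\alpha,P_0)$ with $\alpha\in\mathscr I$. In particular, none exists if $\mathscr I$ is empty.*

(iii) *Let $h>0$ be a constant. A configuration satisfies $\xi'\overset{\mathscr D}{=}h\circ\xi$ if and only if $h=h_\alpha$ for some $\alpha\in\mathscr I$ and $\xi\overset{\mathscr D}{=}\zeta\circ\xi_{\alpha,\sigma_\alpha,P_0}$ for a random pair $(\zeta,P_0)$ with $\zeta>0$.*

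### 2.1. Remarks

1. Take $d=1$, $\alpha=1$ and $A=1/V$. After passing to reciprocals, the identity in (i) is (1.1), and (iii) is its converse. For $d=1$, conditions (C1) and (C2) say that $A$ is *non-lattice*: $\mathbb P\{A\ne0\}>0$, and given $A\ne0$ the variable $\log|A|$ is not confined to a set $a+b\mathbb Z$.

   Under the hypotheses of Guivarc'h and Le Page (2016) or Buraczewski et al. (2014), the existence and uniqueness in (i) follow from their work. The new assertions are (ii) and (iii). We prove all three parts.

2. In the positive case, (C1) holds if some $W_k$ contains a matrix with all entries positive. Condition (C2) holds if some $W_n$ contains three such matrices whose Perron roots make $\log(\lambda_1/\lambda_3)/\log(\lambda_2/\lambda_3)$ irrational. So $A$ may take just three values.

3. Let $d\ge2$ and let $A$ be a.s. invertible. Suppose the semigroup generated by its support in $GL_d(\mathbb R)$ contains a proximal matrix and preserves no finite union of proper nonzero subspaces. Then both conditions hold automatically.

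   To see (C1), recall that the direction of $S_nx$ converges in law, uniformly in $x\neq0$, to a measure $\nu$ on projective space that charges no hyperplane (Bougerol and Lacroix (1985, Part A, Chapter III)). If $y_n^TS_nx_n=0$ a.s. for unit vectors $x_n,y_n$ and every $n$, a limit point $y$ of $\{y_n\}$ would have $\nu(y^\perp)=1$.

   To see (C2), recall that the numbers $\log|\lambda(w)|$, for proximal $w$ in such a semigroup, generate a dense subgroup of $\mathbb R$ (Guivarc'h and Urban (2005); see also Guivarc'h and Le Page (2016, Section 1)). Multiply $A$ by a constant so that some proximal $g\in W_l$ has $|\lambda(g)|=1$. This affects neither the hypothesis nor (C2). For proximal $w\in W_n$, both $w^l$ and $g^n$ lie in $W_{nl}$, and $\log|\lambda(w^l)/\lambda(g^n)|=l\log|\lambda(w)|$.

4. The symmetry assumed in the signed case amounts to identifying $x$ with $-x$. Suppose $\xi$ is scale invariant for an arbitrary real matrix $A$ satisfying (C1) and (C2). Attaching independent fair signs to the $J_i$ gives a scale invariant configuration for $\Delta A$, where $\Delta$ is an independent fair sign. Theorem 1 therefore determines $\langle\xi\rangle$ up to the signs of its points.

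5. Neither condition can be omitted. If $A$ is diagonal with i.i.d. uniform$[0,1]$ entries and $d\geq 2$, then (C2) holds, but every $\sigma$ carried by the axes satisfies the identity in (i). If $d=1$ and $A\in\{1/2,2\}$ has mean one, then (C1) holds, but the Poisson process with mean measure $\sum_{n\in\mathbb Z}2^{-n}\varepsilon_{2^n}$ is invariant.

## 3. Multivariate Processes

In this section we are in the positive case.

### 3.1. Stationary sequences of gamma processes

Assume (C1), (C2) and $\mathrm E\|A\|<\infty$. Let the $\Theta_i$ have law $\sigma_1$ and mean $\theta$. Formula (4.1) below gives $(\mathrm EA)\theta=h_1\theta$, so by (C1) every coordinate $\theta_p$ is positive. With independent copies $A_{i,n}$ of $A$, put $Y_{i,n}=h_1^{-n}A_{i,n}\cdots A_{i,1}\Theta_i$. For gamma Lévy tails $N_1,\ldots,N_d$, with $N_p^{-1}(\infty)=0$, define

$$\mathbf G_n(\cdot)=\sum_{i=1}^\infty\Big(N_p^{-1}(\theta_p\Gamma_i/Y_{i,n,p})\Big)_{1\le p\le d}\,\varepsilon_{X_i}(\cdot).$$

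By (1.1), the marginals of each $\mathbf G_n$ are the prescribed gamma processes. By Theorem 1(i), the Markov chain $\sum_i\varepsilon_{(Y_{i,n}/\Gamma_i,X_i)}$ starts from an invariant law. Hence $\{\mathbf G_n\}$ is stationary, and the dependence between the marginals is preserved as well. Part (iii) lists all the invariant laws of this chain.

### 3.2. Normalized measures

The next result extends the characterization of Arguin (2007) to vectors of random measures. The total mass of $\xi$ is the sum of all coordinates of all the $J_i$.

**Corollary 1.** *Assume* (C1) *and* (C2), *and let $\xi$ be a configuration of total mass one. The following are equivalent.*

(a) *$\xi'$ has finite positive total mass and, rescaled to mass one, has the law of $\xi$.*

(b) *$\xi$ has the law of $\xi_{\alpha,\sigma_\alpha,P_0}$ rescaled to mass one, for a random $(\alpha,P_0)$ with $\alpha\in\mathscr I\cap(0,1)$.*

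**Proof.** For summable configurations, normalization by total mass and normalization by the largest norm determine each other. The series (2.1) is summable exactly when $\alpha<1$. Now apply Theorem 1(ii). $\square$

### 3.3. Diagonal multipliers

The bivariate construction of Ishwaran and Zarepour uses $A=\mathrm{diag}(1/U,1/V)$, for which (C1) fails. Here it is natural to give each coordinate its own scale. We omit the locations. Call a configuration *full* if each coordinate is nonzero for infinitely many $J_i$, and let $\langle\xi\rangle_*$ be the result of dividing each coordinate by its largest value.

**Theorem 2.** *Let $A=\mathrm{diag}(D_1,\ldots,D_d)$, where each $D_p\ge0$ is non-lattice and the joint law is arbitrary. Write $\kappa_p(\alpha)=\mathrm E(D_p^\alpha)$, and let $\xi$ be a full configuration. Then $\xi'$ is a full configuration with $\langle\xi'\rangle_*\overset{\mathscr D}{=}\langle\xi\rangle_*$ if and only if*

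$$\langle\xi\rangle_*\overset{\mathscr D}{=}\Big\langle\sum_{i=1}^\infty\varepsilon_{((\Theta_{i,1}/\Gamma_i)^{1/\alpha_1},\ldots,(\Theta_{i,d}/\Gamma_i)^{1/\alpha_d})}\Big\rangle_*,$$

*where the $\Theta_i$ are i.i.d. with law $\sigma$ on $\mathbb S$, and the random parameters $(\alpha_1,\ldots,\alpha_d,\sigma)$ a.s. satisfy the following.*

(a) *For each $p$, $\alpha_p>0$, $\kappa_p(\alpha_p)<\infty$ and $\sigma\{u_p>0\}>0$.*

(b) *For $p\ne q$, either $\sigma\{u_pu_q>0\}=0$, or $D_p^{\alpha_p}/\kappa_p(\alpha_p)=D_q^{\alpha_q}/\kappa_q(\alpha_q)$ a.s.*

These are the point processes behind multivariate stable laws with unequal indices (Resnick and Greenwood (1979)). If $U$ and $V$ are independent and non-lattice, (b) shows that the two coordinates of an invariant process never jump together. Thus the bivariate process built from such multipliers is invariant in each marginal, but not jointly.

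## 4. Invariant Mean Measures

Let $\mathscr M$ be the set of measures $M$ on $K_0$ with $\tau_r(M):=M\{|x|>r\}<\infty$ for all $r>0$. Let $\mathbb M$ be the set of matrices mapping $K$ into $K$. For $B\in\mathbb M$, let $B\circ M$ be the image of $M$ under $B$, with any mass at the origin removed. For a scalar $t$, the dilation $t\circ M$ is to be distinguished from the multiple $tM$. Put

$$TM=\mathrm E(A\circ M).$$

An *orbit* is a two-sided sequence $(M_j)_{j\in\mathbb Z}$ in $\mathscr M$ with $M_{j+1}=TM_j$ for all $j$.

A measure $M\in\mathscr M$ is *$\alpha$-homogeneous* if $t\circ M=t^\alpha M$ for all $t>0$. Equivalently, $M=\Lambda_{\alpha,\sigma}$ for a finite measure $\sigma$ on $\mathbb S$, where $\Lambda_{\alpha,\sigma}\{|x|>r,\ x/|x|\in C\}=r^{-\alpha}\sigma(C)$. A change of variables gives

$$T\Lambda_{\alpha,\sigma}=\Lambda_{\alpha,T_\alpha\sigma},\qquad T_\alpha\sigma(\phi)=\int\mathrm E\Big[|Au|^\alpha\phi\Big(\frac{Au}{|Au|}\Big);\,Au\ne0\Big]\sigma(du).\tag{4.1}$$

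**Theorem 3.** *In either the positive or the signed case, assume* (C1) *and* (C2).

(i) *For $\alpha\in\mathscr I$ there is exactly one pair, consisting of a probability measure $\sigma_\alpha$ and a number $h_\alpha>0$, with $T_\alpha\sigma_\alpha=h_\alpha^\alpha\sigma_\alpha$. It has the continuity, limit formula and monotonicity stated in Theorem* 1(i).

(ii) *For every orbit there is a unique finite measure $\rho$ on $\mathscr I$ such that*
$$M_j=\int h_\alpha^{j\alpha}\,\Lambda_{\alpha,\sigma_\alpha}\,\rho(d\alpha),\qquad j\in\mathbb Z.\tag{4.2}$$

For a constant orbit, (4.2) forces $h_\alpha=1$ for $\rho$-a.e. $\alpha$. So $TM=M$ has at most one nonzero solution in $\mathscr M$, up to a constant factor. Theorem B$^\alpha$ of Guivarc'h and Le Page (2016) gives this uniqueness among $\alpha$-homogeneous measures.

The proof has two stages. A martingale first writes $M_0$ as an average of measures, and we show that each of these is a power law on a single line. We then compare homogeneous orbits of the same index.

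### 4.1. Preliminaries

Let $\mathscr C$ be the set of bounded continuous functions $f\ge0$ on $K$ that vanish near the origin. We write $M_n\to M$ if $M_n(f)\to M(f)$ for all $f\in\mathscr C$. This is vague convergence in the sense of Kallenberg (2017, Chapter 4), the bounded sets being those bounded away from the origin. The space $\mathscr M$ is Polish. A subset is relatively compact if and only if the supremum of $\tau_r$ over it is finite for each $r$ and tends to zero as $r\to\infty$. Fix a countable set $\mathscr C_0\subset\mathscr C$ that separates measures. We use three elementary facts.

(F1) The map $(B,M)\mapsto B\circ M$ is continuous. Indeed, if $B_n\to B$, the functions $f(B_nx)$ are uniformly bounded, vanish on a common neighborhood of the origin, and converge locally uniformly.

(F2) The relation $M'\ge TM$ is preserved under limits, by (F1) and Fatou's lemma.

(F3) Let $0\ne m\in\mathscr M$, and suppose $t\circ m$ is proportional to $m$ for a set of $t$ generating a dense subgroup of $(0,\infty)$. Then $m$ is $\alpha$-homogeneous for some $\alpha>0$. Indeed, the $t$ with this property form a closed subgroup, and the factor of proportionality is a continuous homomorphism, hence equal to $t^\alpha$. Since $0<\tau_r(m)=r^{-\alpha}\tau_1(m)\to0$ as $r\to\infty$, we have $\alpha>0$.

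The first lemma is a version for tails of the comparison between $\|B\|^\alpha$ and $\int|Bu|^\alpha\sigma(du)$ used by Guivarc'h and Le Page (2016).

**Lemma 1.** *Under* (C1) *there is a $c>0$ such that, for all $B\in\mathbb M$, $M\in\mathscr M$ and $r>0$,*
$$\tau_r(\|B\|\circ M)\le c^{-1}\,\tau_{cr}(B\circ T^kM).$$

**Proof.** It suffices to find $c$ with $\mathbb P\{|BS_kx|\ge c\|B\||x|\}\ge c$ for all $B\in\mathbb M$ and $x\in K$, and to integrate over $\{\|B\||x|>r\}$. If there were no such $c$, there would be $B_n$ and $x_n$ of norm one with $B_nS_kx_n\to0$ in probability. A limit point $(B,x)$ would satisfy $BS_kx=0$ a.s. A nonzero row of $B$ lies in $K_0$, so this contradicts (C1). $\square$

### 4.2. A martingale decomposition

The next lemma needs neither (C1) nor (C2). It adapts to orbits the martingale of Furstenberg (1963) and the square summability argument of Guivarc'h and Raugi (1985). Guivarc'h and Le Page (2016) use a related change of measure in the homogeneous case.

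**Lemma 2.** *Let $(M_j)$ be an orbit with $M_0\ne0$. There are a law $Q$ for the sequence $(A_1,A_2,\ldots)$ and variables $Z_n$, with $0<Z_n<\infty$ and $S_n\neq0$ $Q$-a.s., having the following properties.*

(i) *The measures $m_{j,n}=Z_n^{-1}(S_n\circ M_{j-n})$ converge $Q$-a.s. to limits $m_j\in\mathscr M$, and $M_j=\mathrm E_Q(m_j)$. The same holds, with the same $Q$ and $Z_n$, for any orbit dominated by $(M_j)$.*

(ii) *The following holds $Q$-a.s. on $\{m_0\ne0\}$. Let $l\ge1$, and put $m^w_{j,n}=Z_n^{-1}(S_nw\circ M_{j-n-l})$ for $w\in W_l$. Suppose that, along some subsequence of $n$, these measures converge for all $j$ and $w$ to limits $m_j^w$ that are continuous in $w$. Then $m_j^w=a(w)m_j$, where $a(w)\ge0$ does not depend on $j$.*

**Proof.** Since $M_j\in\mathscr M$, there is an $M_j$-integrable continuous function $\varphi_j>0$ on $K_0$ that is a nondecreasing function of $|x|$ and tends to infinity with $|x|$. Scale these functions so that $\sum_jM_j(\varphi_j)=1$. Put

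$$z_n(B)=\sum_{j}(B\circ M_{j-n})(\varphi_j),\qquad Z_n=z_n(S_n),\qquad\mathscr F_n=\sigma(A_1,\ldots,A_n),$$

with $S_0=I$. The orbit equation gives $\mathrm E(S_{n+1}\circ M_{j-n-1}\mid\mathscr F_n)=S_n\circ M_{j-n}$. So $Z_n$ is a nonnegative martingale of mean one. Let $Q$ be the law on $\mathbb M^{\mathbb N}$ with density $Z_n$ on $\mathscr F_n$. Then $Q$-a.s. $0<Z_n<\infty$, and hence $S_n\ne0$.

We have $m_{j,n}(\varphi_j)\le1$, so $\{m_{j,n}\}_n$ is relatively compact. Each $f\in\mathscr C$ is bounded by a multiple of $\varphi_j$. Hence $(S_n\circ M_{j-n})(f)$ is a martingale bounded by a multiple of $Z_n$, and $m_{j,n}(f)$ is a bounded $Q$-martingale starting at $M_j(f)$. Convergence for $f\in\mathscr C_0$ and relative compactness give $m_{j,n}\to m_j$, and bounded convergence gives $M_j=\mathrm E_Q(m_j)$. The same argument applies to a dominated orbit. This proves (i).

Under $Q$, given $\mathscr F_n$, the product $A_{n+1}\cdots A_{n+l}$ has density $a_n(w)=z_{n+l}(S_nw)/Z_n$ with respect to $H_l$. Therefore

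$$\int\big|m^w_{j,n}(f)-a_n(w)m_{j,n}(f)\big|\,H_l(dw)=\mathrm E_Q\Big(\big|m_{j,n+l}(f)-m_{j,n}(f)\big|\ \Big|\ \mathscr F_n\Big).\tag{4.3}$$

Since the martingale is bounded, $\sum_n\mathrm E_Q(m_{j,n+l}(f)-m_{j,n}(f))^2<\infty$. By Jensen's inequality the squares of (4.3) are $Q$-a.s. summable. So (4.3) tends to zero $Q$-a.s., for all $j$, $l$ and $f\in\mathscr C_0$.

Fix such a sample point with $m_0\ne0$, and choose $f_0\in\mathscr C_0$ with $m_0(f_0)>0$. Eliminating $a_n(w)$ between the cases $(j,f)$ and $(0,f_0)$ of (4.3) gives

$$\int\big|m^w_{j,n}(f)\,m_{0,n}(f_0)-m^w_{0,n}(f_0)\,m_{j,n}(f)\big|\,H_l(dw)\to0 .$$

Put $a(w)=m_0^w(f_0)/m_0(f_0)$. By Fatou's lemma along the subsequence, $m_j^w(f)=a(w)m_j(f)$ for $H_l$-a.e. $w$. Continuity extends this to all $w\in W_l$. $\square$

### 4.3. The limits are power laws on lines

**Lemma 3.** *Assume* (C1) *and* (C2). *In Lemma* 2, *$Q$-a.s., the measure $m_0$ is either zero, or is carried by a line through the origin and is $\alpha$-homogeneous for some $\alpha>0$. In particular, $M_0$ has infinite total mass.*

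**Proof.** Fix a sample point at which Lemma 2 applies and $m_0\ne0$. The rest of the argument is deterministic. Call $(B,(L_j)_{j\in\mathbb Z})$ a *frame* if

- $B\in\mathbb M$ has norm one;
- $L_j\in\mathscr M$, $L_{j+1}\ge TL_j$ and $B\circ L_j=m_j$ for all $j$;
- for each $l\ge1$ and $w\in W_l$ there is a number $a\ge0$ with
$$Bw\circ L_{j-l}=a\,m_j\quad\text{for all }j.\tag{4.4}$$

*A frame exists.* Put $B_n=S_n/\|S_n\|$ and $L_{j,n}=Z_n^{-1}(\|S_n\|\circ M_{j-n})$. For each $n$ this is an orbit, and $B_n\circ L_{j,n}=m_{j,n}$. By Lemma 1,
$$\tau_r(L_{j,n})\le c^{-1}\tau_{cr}(m_{j+k,n}),$$
so $\{L_{j,n}\}_n$ is relatively compact. Along a subsequence, $B_n\to B$ and $L_{j,n}\to L_j$ for all $j$. Then $m^w_{j,n}=B_nw\circ L_{j-l,n}\to Bw\circ L_{j-l}$. By (F1), (F2) and Lemma 2(ii), the limit is a frame.

*Every sequence of frames has a subsequence converging to a frame.* By Lemma 1, all frames satisfy $\tau_r(L_j)\le c^{-1}\tau_{cr}(m_{j+k})$, which gives a convergent subsequence. For each $l$ and $w$, the numbers $a$ in (4.4) converge along it, because $m_0\ne0$. The defining properties then pass to the limit by (F1) and (F2).

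*Frames can be multiplied on the right.* Let $(B,(L_j))$ be a frame, and let $w\in W_l$ satisfy $Bw\ne0$. Since $L_0\ne0$, Lemma 1 gives $Bw\circ L_k\ne0$. So the number $a$ in (4.4) is positive. Since $wW_{l'}\subset W_{l+l'}$ for every $l'$, the pair
$$\Big(\frac{Bw}{\|Bw\|},\ \big(a^{-1}(\|Bw\|\circ L_{j-l})\big)_{j\in\mathbb Z}\Big)$$
is again a frame.

Now let $g\in W_l$ be proximal, with $\lambda=\lambda(g)$. Such a $g$ exists by (C2). The matrices $(g/\lambda)^{2n}$ converge to a rank one matrix $\pi\in\mathbb M$ with $\pi g=\lambda\pi$. Take any frame, with matrix $B$. Applying (C1) to a nonzero row of $B$ and a nonzero column of $\pi$ gives $w\in W_k$ with $Bw\pi\ne0$. For large $n$ there is then a frame with matrix $Bwg^{2n}/\|Bwg^{2n}\|$. Passing to a limit, we obtain a frame $(B',(L'_j))$ with

$$B'=\frac{Bw\pi}{\|Bw\pi\|},\qquad B'g=\lambda B'.$$

Since $B'$ has rank one, $m_0=B'\circ L_0'$ is carried by a line. Moreover, (4.4) for this frame, applied to $g$ with $j=l$, gives

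$$\lambda(g)\circ m_0=B'g\circ L'_0=a\,m_l,\qquad a>0 .$$

The measure $m_l$ depends neither on $g$ nor on the frame. So if $g'$ is another proximal element of $W_l$, then $t\circ m_0$ is proportional to $m_0$ for $t=(\lambda(g)/\lambda(g'))^2$. By (C2) and (F3), $m_0$ is homogeneous.

Finally, a nonzero homogeneous measure has infinite mass, and $0\neq M_0=\mathrm E_Q(m_0)$. $\square$

The following consequence will take the place of a concentration inequality.

**Lemma 4.** *Assume* (C1) *and* (C2), *and let $Y_n$ be $K$-valued and independent of $\{A_i\}$. If $S_nY_n$ is tight along a sequence $n\to\infty$, then it tends to zero in probability along that sequence.*

**Proof.** Let $\nu_{j,n}$ be the law of $S_{n+j}Y_n$, for $n\geq -j$. Tightness of $\{\nu_{j,n}\}_n$ implies tightness with $j+1$ in place of $j$. By Lemma 1 with $B=I$, it also implies tightness with $j-k$ in place of $j$. Hence every subsequence has a further subsequence along which $\nu_{j,n}$ converges weakly, for all $j$, to a probability measure $\nu_j$ on $K$. The restrictions of the $\nu_j$ to $K_0$ form an orbit of finite measures. By Lemma 3, $\nu_0=\varepsilon_0$. $\square$

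### 4.4. Proof of Theorem 3

*Homogeneous orbits.* Fix $\alpha>0$, and let $(M_j)$ be an orbit of $\alpha$-homogeneous measures, not all zero. Put $s_j=\tau_1(M_j)$ and $e_n=\mathrm E\|S_n\|^\alpha$. By Lemma 1,

$$c^{1+\alpha}\|B\|^\alpha s_{j-k}\le\tau_1(B\circ M_j)\le\|B\|^\alpha s_j,\qquad B\in\mathbb M.$$

Taking $B=I$ shows that $s_j>0$ implies $s_{j+k}>0$, and the orbit equation shows that it implies $s_{j-1}>0$. So every $s_j$ is positive. Taking $B=A$ and averaging gives $c^{1+\alpha}e_1s_{j-k}\le s_{j+1}$, so $\alpha\in\mathscr I$. Averaging the upper bound with $B=S_k$ gives $s_j\le e_ks_{j-k}$. With $\gamma=c^{1+\alpha}/e_k$, which does not depend on the orbit, we obtain

$$\gamma\|B\|^\alpha s_j\le\tau_1(B\circ M_j)\le\|B\|^\alpha s_j,\qquad\gamma e_ns_j\le s_{j+n}\le e_ns_j .\tag{4.5}$$

Let $(M'_j)$ be a second such orbit, and normalize both so that $s_0=s_0'=1$. The second part of (4.5), with $j=0$ and with $j=-n$, gives $s_j\ge\gamma s_j'$ for all $j$. The first part then gives

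$$\tau_1(B\circ M_j)\ge\gamma^2\,\tau_1(B\circ M_j')\quad\text{for all }B\in\mathbb M\text{ and }j\in\mathbb Z.\tag{4.6}$$

Apply Lemma 2 to the orbit $(M_j+M_j')$, and let $m_0$ and $m_0'$ be the limits belonging to the two summands. Both are $\alpha$-homogeneous, so neither charges $\mathbb S$, and (4.6) gives $\tau_1(m_0)\ge\gamma^2\tau_1(m_0')$. By Lemma 3 they are carried by a common line. In the positive case this line meets $K_0$ in a single ray. In the signed case both measures are symmetric, because every measure of the form $TM$ is. In either case $m_0\ge\gamma^2m_0'$, and averaging gives $M_0\ge\gamma^2M_0'$. Since (4.6) is unchanged by shifting the index, $M_j\ge\gamma^2M_j'$ for all $j$.

Let $t\le1$ be the largest number with $M_j\ge tM_j'$ for all $j$. If the homogeneous orbit $(M_j-tM_j')$ were nonzero, it would dominate a positive multiple of $(M_j')$ by what was just proved. This would contradict the choice of $t$. Hence $M_j=M_j'$ for all $j$. We have shown that a nonzero $\alpha$-homogeneous orbit requires $\alpha\in\mathscr I$ and is unique up to a constant factor.

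*Part* (i). For existence we use the fixed point argument of Kesten (1973). By dominated convergence, $T_\alpha\sigma$ is jointly weakly continuous in $\alpha\in\mathscr I$ and the probability measure $\sigma$. It is nonzero by (C1). The Schauder–Tychonoff theorem gives a fixed point $\sigma_\alpha$ of $\sigma\mapsto T_\alpha\sigma/T_\alpha\sigma(\mathbb S)$, so that $T_\alpha\sigma_\alpha=h_\alpha^\alpha\sigma_\alpha$ for some $h_\alpha>0$.

By (4.1), any such pair gives the orbit $h_\alpha^{j\alpha}\Lambda_{\alpha,\sigma_\alpha}$, so the pair is unique. Uniqueness and compactness give continuity in $\alpha$. By (4.5),

$$\gamma e_n\le h_\alpha^{n\alpha}\le e_n,\tag{4.7}$$

which gives the limit formula.

Suppose that $\alpha<\beta$ in $\mathscr I$ and $h_\beta\le h_\alpha$. Let $\Theta$ have law $\sigma_\alpha$, independently of the matrices, and put $U_n=S_n\Theta/h_\alpha^n$. Then $\mathrm E|U_n|^\alpha=1$, while $\mathrm E|U_n|^\beta$ is bounded, by (4.7) for the index $\beta$. Lemma 4 gives $U_n\to0$ in probability, and uniform integrability gives $\mathrm E|U_n|^\alpha\to0$. This contradiction proves strict monotonicity.

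*Part* (ii). By Lemmas 2 and 3, applied to shifts of the orbit, each $M_j$ is the mean of a random measure $\Lambda_{\alpha,\sigma}$, where $\sigma$ may be zero. Let $\rho_j$ be the mean of $\varepsilon_\alpha\times\sigma$. This is a measure on $(0,\infty)\times\mathbb S$ with finite total mass $\tau_1(M_j)$. Choose a finite measure $\rho'$ with respect to which the first marginals of all the $\rho_j$ are absolutely continuous. Disintegration gives
$$M_j=\int M_j^\alpha\,\rho'(d\alpha),$$
where $M_j^\alpha$ is $\alpha$-homogeneous.

The orbit equation now reads $\int M_{j+1}^\alpha\,\rho'(d\alpha)=\int TM_j^\alpha\,\rho'(d\alpha)$. Evaluate it on the sets $\{|x|>r,\ x/|x|\in C\}$, with $C$ in a countable generating algebra. By (4.1), both sides are Laplace transforms in the variable $\log r$. The uniqueness theorem for Laplace transforms shows that $(M_j^\alpha)_j$ is an orbit for $\rho'$-a.e. $\alpha$. This orbit vanishes if $\alpha\notin\mathscr I$, and otherwise equals $\tau_1(M_0^\alpha)h_\alpha^{j\alpha}\Lambda_{\alpha,\sigma_\alpha}$. This proves (4.2). The measure $\rho$ is determined by $\tau_r(M_0)=\int r^{-\alpha}\rho(d\alpha)$. $\square$

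## 5. Proofs of the Invariance Theorems

The passage to a Cox limit follows the strategy of Liggett (1978) and of Ruzmaikina and Aizenman (2005). Step 3 below is a form of the latter authors' steepness argument.

### 5.1. Proof of Theorem 1

The series (2.1) is a Poisson process with mean measure $\Lambda_{\alpha,\sigma}\times P_0$. By the marking and mapping theorems, $\xi'_{\alpha,\sigma,P_0}$ is Poisson with mean measure $T\Lambda_{\alpha,\sigma}\times P_0$. So (i) follows from (4.1) and Theorem 3(i). Conditioning on the parameters gives sufficiency in (ii) and (iii).

We turn to necessity. The statement depends only on the Borel structure of $\mathscr X$, so we may take $\mathscr X$ to be compact and metrizable. The definitions of $\mathscr M$, $\mathscr C$, $\tau_r$ and $T$, and the compactness criterion, extend to $K_0\times\mathscr X$, with matrices acting on the first coordinate.

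Let $\xi$ be scale invariant. Using independent copies $A_{i,n}$ of $A$, put
$$J_{i,n}=A_{i,n}\cdots A_{i,1}J_i,\qquad\xi_n=\sum_{i:\,J_{i,n}\ne0}\varepsilon_{(J_{i,n},x_i)},\qquad R_n=\max_i|J_{i,n}|.$$
Multiplication commutes with dilation. By induction, each $\xi_n$ is a configuration and $\langle\xi_n\rangle\overset{\mathscr D}{=}\langle\xi\rangle$. Consequently, any scale-free function of the step from $\xi_n$ to $\xi_{n+1}$ has a law that does not depend on $n$. Given $\xi$, the points move independently and $\xi_n$ has mean $T^n\xi$.

We use the following inequality. If, given $\xi$, a variable $F$ is a sum of independent indicators and has conditional mean $\mu\le\infty$, then

$$\mathrm E(e^{-sF}\mid\xi)\le\exp\{-(1-e^{-s})\mu\},\qquad s>0.\tag{5.1}$$

Letting $s\to0$ shows that if a family of such $F$ is bounded in probability, so is the family of their conditional means. Letting $s\to\infty$ gives $\mathbb P\{F=0\mid\xi\}\le e^{-\mu}$. So $\mathbb P\{F>0\}\to0$ implies $\mu\to0$ in probability.

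**Step 1: estimates.** Let $r_n$ be the smallest conditional median of $R_n$ given $\xi$. Then $\tau_{r_n}(T^n\xi)\le\log2$ by (5.1). If $R_n>tr_n$, then $\tau_{r_n}(\xi_n)\ge\tau_{1/t}(\langle\xi_n\rangle)$. Markov's inequality gives, for any $s>0$,
$$\mathbb P\{R_n>tr_n\}\le\mathbb P\{\tau_{1/t}(\langle\xi\rangle)\le s\}+s^{-1}\log2 .$$
Since $\xi$ has infinitely many points, $R_n/r_n$ is bounded in probability. The ratio $R_{n+1}/R_n$ has a fixed law on $(0,\infty)$, so $R_{n+j}/r_n$ is bounded in probability for each $j\in\mathbb Z$.

For $n\ge\max(0,-j)$, put $M_{j,n}=r_n^{-1}\circ T^{n+j}\xi$. We claim that, for each $j$ and $r>0$,

(a) $\{\tau_r(M_{j,n})\}_n$ is bounded in probability;

(b) $\tau_t(M_{j,n})\to0$ in probability as $t\to\infty$, uniformly in $n$;

(c) $\int_{|x|\le\delta}\mathbb P\{|Ax|>r\}\,dM_{j,n}\to0$ in probability as $\delta\to0$, uniformly in $n$;

(d) $\sup_i\mathbb P\{|r_n^{-1}J_{i,n+j}|>r\mid\xi\}\to0$ in probability as $n\to\infty$.

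Let $E_t$ be the event $\{R_{n+j}\le tr_n\}$. Its probability tends to one as $t\to\infty$, uniformly in $n$. On $E_t$, the number of $i$ with $|J_{i,n+j}|>rr_n$ is at most $\tau_{r/t}(\langle\xi_{n+j}\rangle)$, whose law does not depend on $n$. Also on $E_t$, no $i$ has $|J_{i,n+j}|>tr_n$. By (5.1), these two observations give (a) and (b).

The integral in (c) is the conditional mean of the number of $i$ with $|J_{i,n+j}|\le\delta r_n$ and $|J_{i,n+j+1}|>rr_n$. On $E_t$, any such $i$ satisfies
$$|J_{i,n+j+1}|>rR_{n+j}/t\qquad\text{and}\qquad\|A_{i,n+j+1}\|>r/\delta .$$
The probability that some $i$ has both properties does not depend on $n$. It tends to zero with $\delta$, since only finitely many $i$ have the first property. Now (5.1) gives (c).

By (a) and (b), with probability as close to one as we wish, uniformly in $n$, the measure $M_{j,n}$ lies in a fixed compact subset of $\mathscr M$. On that event the conditional laws of the $r_n^{-1}J_{i,n+j}$ lie in a fixed tight family, because their tails are bounded by those of $M_{j,n}$. Each is the law of $S_{n+j}y$ for some $y\in K$. By Lemma 4, the supremum of $\mathbb P\{|S_{n+j}y|>r\}$, over all $y$ for which the law lies in this family, tends to zero. This proves (d).

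**Step 2: a Cox limit.** By (a) and (b), along a subsequence of $n$ the measures $M_{j,n}$ converge in law, jointly in $j$, to random measures $M_j\in\mathscr M$.

These form an orbit a.s. To see this, let $f\in\mathscr C$ vanish for $|x|\le r$, and put $Tf(x,z)=\mathrm Ef(Ax,z)$. Let $\chi_\delta(x)=\min\{1,(2|x|/\delta-1)^+\}$. Then $\chi_\delta Tf\in\mathscr C$ and
$$0\le M_{j+1,n}(f)-M_{j,n}(\chi_\delta Tf)\le\|f\|_\infty\int_{|x|\le\delta}\mathbb P\{|Ax|>r\}\,dM_{j,n}.$$
Let $n\to\infty$ and then $\delta\to0$. By (c) and monotone convergence, $M_{j+1}(f)=M_j(Tf)$ a.s. Taking $f$ in a countable separating class gives the claim.

For the same $f$, put $\omega_i=\mathrm E(1-\exp\{-f(r_n^{-1}J_{i,n+j},x_i)\}\mid\xi)$. The conditional Laplace functional of $r_n^{-1}\circ\xi_{n+j}$ at $f$ is $\prod_i(1-\omega_i)$, and $\sum_i\omega_i=M_{j,n}(1-e^{-f})$. By (a) and (d),
$$\Big|\prod_i(1-\omega_i)-\exp\Big(-\sum_i\omega_i\Big)\Big|\le\sum_i\omega_i^2\to0\quad\text{in probability.}$$
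Convergence of Laplace functionals implies convergence in law (Kallenberg (2017, Chapter 4)). Hence, along the subsequence,

$$r_n^{-1}\circ\xi_{n+j}\xrightarrow{d}\eta_j,\tag{5.2}$$

where $\eta_j$ is Poisson with mean measure $M_j$, given $M_j$.

Since $r_n$ is a median, $M_{0,n}\{|x|\ge1\}\ge1/2$, and so $M_0\ne0$ a.s. By Theorem 3, the marginals of the $M_j$ on $K_0$ have the form (4.2) with a random $\rho\ne0$. In particular, each $\eta_j$ has infinitely many points. The map $\eta\mapsto\langle\eta\rangle$ is continuous on nonzero point measures, so (5.2) gives

$$\langle\eta_j\rangle\overset{\mathscr D}{=}\langle\xi\rangle\quad\text{for every }j.\tag{5.3}$$

**Step 3: $\rho$ is a point mass.** The function
$$F_j(r)=\tau_r(M_j)=\int(h_\alpha^j/r)^\alpha\,\rho(d\alpha)$$
is a decreasing bijection of $(0,\infty)$. The ratio of the second largest to the largest norm in $\eta_j$ therefore has the law of
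$$G_j=F_j^{-1}(\Gamma_2)/F_j^{-1}(\Gamma_1)\in(0,1),$$
where $(\Gamma_1,\Gamma_2)$ is independent of the orbit. By (5.3), $\mathrm EG_0=\mathrm EG_1$. If $\rho$ is a point mass, then $G_1=G_0$. We show that $G_1>G_0$ otherwise.

Let $u_1=F_0^{-1}(\Gamma_1)$ and $u_2=F_0^{-1}(\Gamma_2)<u_1$, and define $v$ by $F_1(vu_1)=\Gamma_1$. The function
$$\psi(\alpha)=\big((h_\alpha/v)^\alpha-1\big)u_1^{-\alpha}$$
has $\rho$-integral zero, and it vanishes at no more than one point. If $\rho$ is not a point mass, $\psi$ must take both signs. As $h_\alpha$ is continuous and strictly increasing, there is an $\alpha_0$ such that $\psi(\alpha)$ has the sign of $\alpha-\alpha_0$. Then
$$F_1(vu_2)-F_0(u_2)=\int\psi(\alpha)\Big[\Big(\frac{u_1}{u_2}\Big)^\alpha-\Big(\frac{u_1}{u_2}\Big)^{\alpha_0}\Big]\rho(d\alpha)>0 .$$
So $F_1^{-1}(\Gamma_2)>vu_2$, which gives $G_1>u_2/u_1=G_0$. Since the means agree, $\rho=\zeta^\alpha\varepsilon_\alpha$ a.s., for random $\alpha\in\mathscr I$ and $\zeta>0$.

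**Step 4: the locations.** Fix a realization of the orbit. For a Borel set $C\subset\mathscr X$, both $(M_j(\cdot\times C))_j$ and $(M_j(\cdot\times C^c))_j$ are orbits. By the uniqueness in Theorem 3(ii), their mixing measures add up to $\rho$, so both are multiples of $\varepsilon_\alpha$. Put $P_0(C)=\tau_1(M_0(\cdot\times C))/\tau_1(M_0)$. Then

$$M_j=\big((\zeta h_\alpha^j)\circ\Lambda_{\alpha,\sigma_\alpha}\big)\times P_0,\tag{5.4}$$

and $(\alpha,\zeta,P_0)$ is a measurable function of $M_0$. Together with (5.3) for $j=0$, this proves (ii).

**Step 5: part (iii).** If $\xi'\overset{\mathscr D}{=}h\circ\xi$, then $\xi$ is scale invariant. Repeat the argument with $r_n=h^n$. The median was used only to show that $R_n/r_n$ is bounded in probability and that $M_0\ne0$. The first is now immediate. The second holds because (5.2) gives $\eta_j\overset{\mathscr D}{=}h^j\circ\xi$, which is a.s. nonzero. So (5.4) holds, and $\xi\overset{\mathscr D}{=}\zeta\circ\xi_{\alpha,\sigma_\alpha,P_0}$.

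The law of a Cox process determines the law of its directing measure, so $M_1\overset{\mathscr D}{=}h\circ M_0$. Thus $(\alpha,\zeta h_\alpha)\overset{\mathscr D}{=}(\alpha,\zeta h)$, and
$$\mathrm E\big[\operatorname{sign}(h_\alpha-h)\big(\arctan(\zeta h_\alpha)-\arctan(\zeta h)\big)\big]=0 .$$
The integrand is positive unless $h_\alpha=h$. Hence $h_\alpha=h$ a.s., and by strict monotonicity $\alpha$ is a constant. $\square$

### 5.2. Proof of Theorem 2

For fixed $\alpha_1,\ldots,\alpha_d>0$ we may change variables by $x_p\mapsto x_p^{\alpha_p}$ and $D_p\mapsto D_p^{\alpha_p}$. This commutes with $\langle\cdot\rangle_*$, and it preserves $\mathscr M$, orbits and the non-lattice property.

*Sufficiency.* Condition on the parameters and change variables so that every $\alpha_p=1$. The process is then Poisson with mean measure $\Lambda_{1,\sigma}$. Dividing $D_p$ by its mean only rescales a coordinate, so assume $\mathrm ED_p=1$. By condition (b) of the theorem, for $\sigma$-a.e. $u$ the variables $D_p$ with $u_p>0$ coincide a.s. Hence $Au$ is $u$ times a scalar of mean one, and $T_1\sigma=\sigma$. The claim follows from (4.1).

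*Necessity.* Each coordinate of $\xi$, with its zeros removed, is a scale invariant configuration in dimension one. Let $r_n$ now be the diagonal matrix whose entries are the conditional medians of the $d$ coordinate maxima of $\xi_n$. It commutes with $A$. Estimates (a)–(d) of Step 1 hold for each coordinate. They hold for the vectors as well, because $|x|>r$ implies $x_p>r/\sqrt d$ for some $p$.

Step 2 therefore gives a random orbit $(M_j)$ and Cox limits $\eta_j$. Write $M^{(p)}$ for the $p$th marginal of a measure $M$, restricted to $(0,\infty)$. Each $(M_j^{(p)})_j$ is a one-dimensional orbit, and it is nonzero by the choice of medians. So the $\eta_j$ are full and $\langle\eta_j\rangle_*\overset{\mathscr D}{=}\langle\xi\rangle_*$. By Step 3, $M_0^{(p)}$ is a.s. homogeneous, of an index $\alpha_p$ with $\kappa_p(\alpha_p)<\infty$.

Fix a realization of the orbit and change variables so that every $\alpha_p=1$. Apply Lemma 2 with $l=1$. Since the matrices commute, $m^w_{j,n}=w\circ m_{j-1,n}\to w\circ m_{j-1}$. Hence, $Q$-a.s. on $\{m_0\ne0\}$,

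$$w\circ m_0=a(w)\,m_1\qquad\text{for all }w=\mathrm{diag}(w_1,\ldots,w_d)\in W_1.\tag{5.5}$$

Let $\mathscr P$ be the set of $p$ with $m_0^{(p)}\ne0$. For $p\in\mathscr P$, (5.5) shows that the measures $w_p\circ m_0^{(p)}$ with $w_p>0$ are proportional to one another. Since $D_p$ is non-lattice, (F3) shows that $m_0^{(p)}$ is homogeneous. Its index is $Q$-a.s. one, by the uniqueness of Laplace transforms, because $\mathrm E_Q(m_0^{(p)})=M_0^{(p)}$ has index one.

Taking $\tau_1$ of the $p$th marginal in (5.5) now gives
$$w_p=c_p\,a(w)\qquad\text{for all }w\in W_1\text{ and }p\in\mathscr P,$$
with constants $c_p>0$. So the variables $D_p$, $p\in\mathscr P$, are constant multiples of one another.

The measure $m_0$ is carried by $\{x:x_p=0\text{ for }p\notin\mathscr P\}$. On this set $w$ acts as the scalar $a(w)$ times a fixed invertible map. By (5.5), $t\circ m_0=t\,m_0$ whenever $t=a(w)/a(w')$ with $a(w),a(w')>0$. These ratios generate a dense subgroup of $(0,\infty)$, so $m_0$ is $1$-homogeneous.

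Averaging under $Q$ shows that $M_0$ is a multiple of $\Lambda_{1,\sigma}$ for a probability measure $\sigma$. The multiple is a dilation, which $\langle\cdot\rangle_*$ removes. Condition (a) holds because every marginal of $M_0$ is nonzero. If $\sigma\{u_pu_q>0\}>0$, then $p,q\in\mathscr P$ with positive $Q$-probability, so $D_p$ and $D_q$ are proportional. Undoing the change of variables gives condition (b) and the stated representation, with parameters that are measurable functions of $M_0$. $\square$
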